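# Exact spin-recovery limits under bounded steering for high-speed, limit-oversteer single-track vehicle models with distributed tire friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which skids can be recovered by steering of bounded amplitude, for single-track models that couple ordinary differential equations (ODEs) for the rigid body with semilinear hyperbolic partial differential equations (PDEs) for the tires. The analysis assumes constant friction coefficients, short contact patches, a stiff carcass, a mild condition on the contact pressure, and a rear axle that saturates before the front one. The speed and the steering lock must exceed explicit thresholds. Initial bristle deflections range over an invariant set containing all those within the sliding limit. It is proved that the vehicle can be driven to a prescribed steady turn, held with the front wheels short of full lock, if and only if constant full left lock would spin it to the left and constant full right lock would spin it to the right. The recoverable set is the region between two Lipschitz hypersurfaces, beyond which every steering signal produces a spin. If, in addition, every steady turn is statically unstable, a saturated state feedback has this whole set as its region of attraction. Rear steering is allowed but not required.

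*Keywords:* Vehicle dynamics; distributed friction models; hyperbolic ODE-PDE systems; input constraints; recoverable set; countersteering

## 1 Introduction

When the rear axle of a fast vehicle runs out of grip, the driver or the stability controller countersteers. The steering angle is limited, so some skids cannot be caught. The set of those that can be caught contains the region of attraction of every steering controller. Knowing this set makes it possible to tell a poor controller from a hopeless initial condition.

For static tire models, the question is usually studied in the phase plane. Spin has been related to saddle equilibria and their bifurcations (Ono et al. 1998; Della Rossa, Mastinu, and Piccardi 2012). Controllability regions have been computed by numerical optimization (Horiuchi 2012), and recovery envelopes serve as constraints in predictive control (Toyota Research Institute 2024; Gan et al. 2026). Local Lyapunov designs are available for sustained drifts (Krstić 2026). For linear systems with saturated inputs, null controllable regions are known exactly (Hu, Lin, and Qiu 2002).

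With distributed friction, the state also contains the deflection of each contact patch, and the steering input multiplies this deflection through a nonsmooth coefficient. Such vehicle models were developed by Romano, Aamo, Åslund, and Frisk (2026). Romano et al. (2026a) used the passivity of the tires to stabilize sufficiently small equilibria locally, with steering on both axles. Their simulations lose stability for larger initial conditions. They point out that steering limits restrict the gains, and name reduced conservativeness, global guarantees, and the removal of rear steering as further goals. Romano et al. (2026b) justified local finite-dimensional designs by singular perturbations. Neither work determines how large a region of attraction can be.

The present paper answers that question for the model of Romano et al. (2026a), with constant friction coefficients and under Assumptions 2.1–2.3, which describe a fast vehicle whose rear axle saturates first. Theorem 3.1 shows that, for a steering lock above a threshold read from the steady-state handling curve, two constant-steering motions decide whether a state is recoverable. In particular, no modulation of the steering can save a vehicle that spins under full opposite lock. When the handling curve has positive slope everywhere, Theorem 3.2 assigns to every state the unique constant steering angle under which it does not spin. Saturated proportional feedback of this angle stabilizes the entire recoverable set. Both results are exact for the ODE-PDE system.

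Two estimates carry the proof. First, the tire force depends monotonically on the slip history, even with a flexible carcass (Lemma 2.2). Second, the forces produced by steering cross the stable manifold of a drift equilibrium in one direction only, at every point of that unbounded, infinite-dimensional manifold (Lemma 3.4 and Proposition 3.1).

Several supporting ideas come from elsewhere. Input-output monotonicity is used in the spirit of Angeli and Sontag (2003). The planar reduction adapts Ryabov's special solutions of delay equations (Driver 1968; Chicone 2003). The transfer between equilibria follows the idea of Coron and Trélat (2004). The feedback is related to the capture point of legged robots (Pratt et al. 2006) and to the use of null controllable regions as Lyapunov level sets (Mahmood and Mhaskar 2014).

Section 2 presents the model, the assumptions, and the tire estimates. Section 3 derives the recoverable set and the controller. Section 4 checks the hypotheses for a published parameter set, and Section 5 concludes.

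### Notation

The maximum norm on $\mathbb R^2$ and its induced matrix norm are denoted by $|\cdot|$, and the norm of $L^\infty(0,1)$ by $\|\cdot\|_\infty$. For $e\in\mathbb R^2$, $q(e)\triangleq e_1-e_2$, and $e^\circ\triangleq(1,-1)^{\mathrm T}$. Convolution in time is denoted by $*$, and $k[\lambda]\triangleq\int_0^\infty \mathrm e^{\lambda t}k(t)\,\mathrm dt$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Model description and preliminaries

### 2.1 Model description

#### 2.1.1 Lateral vehicle dynamics with bounded steering

The model is that of Romano et al. (2026a, Eqs. (1)–(4)), with constant friction coefficients $\mu_i$ and the unregularized absolute value, as in their numerical example. The lateral velocity $v_y$ and the yaw rate $r$ obey

$$
\dot v_y=-\frac{F_{y1}+F_{y2}-F_{\rm w}}{m}-v_xr,\qquad
\dot r=-\frac{l_1F_{y1}-l_2F_{y2}-l_{\rm w}F_{\rm w}}{I_z}. \tag{1}
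$$

Here $v_x$ is the speed, $m$ the mass, $I_z$ the yaw inertia, and $l_1,l_2$ the distances of the axles from the center of gravity. A constant wind force $F_{\rm w}$ acts with offset $l_{\rm w}$.

The pressure $p_i\in C^1([0,1])$ is positive on $(0,1)$ and has unit integral. On axle $i$, write

$$
\langle z\rangle\triangleq\int_0^1p_iz\,\mathrm d\xi,\qquad
\mathscr K z\triangleq p_i(1)z(1)-\int_0^1p_i'z\,\mathrm d\xi,\qquad
P_i(\xi)\triangleq\int_\xi^1p_i .
$$

The axle forces are $F_{yi}=F_{zi}\sigma_i\langle z_i\rangle$, where the bristle deflections solve

$$
\partial_tz_i+\frac{v_x}{L_i}\partial_\xi z_i
=2\phi_iv_x\alpha_i-\frac{\theta\sigma_iv_x|\alpha_i|}{\mu_i}\bigl(z_i-\psi_i\langle z_i\rangle\bigr)+\frac{v_x\psi_i}{L_i}\mathscr Kz_i,
\qquad z_i(0,t)=0. \tag{2}
$$

The slip angles are $\alpha_1=(v_y+l_1r)/v_x-\delta_1$ and $\alpha_2=(v_y-l_2r)/v_x-\delta_2$. The loads $F_{zi}$, micro-stiffnesses $\sigma_i$, patch lengths $L_i$, and friction parameter $\theta$ are positive. The carcass flexibility is $\psi_i=1-\phi_i\ge0$.

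A steering signal $U=(\delta_1,\delta_2)^{\mathrm T}$ is *admissible* if it is measurable and $|\delta_i(t)|\le\bar\delta_i$, where $\bar\delta_1>0$ and $\bar\delta_2\ge0$. The case $\bar\delta_2=0$ is front steering alone. The total lock and the constant counter-phase inputs are

$$
\bar\delta\triangleq\bar\delta_1+\bar\delta_2,\qquad
U_d\triangleq\frac{d}{\bar\delta}\,(\bar\delta_1,-\bar\delta_2)^{\mathrm T},\quad d\in\mathbb R. \tag{3}
$$

Thus $U_{\bar\delta}$ is full left lock and $U_{-\bar\delta}$ is full right lock.

#### 2.1.2 State-space representation

Define

$$
F_i^{\max}\triangleq\frac{2\mu_iF_{zi}}{\theta},\quad S_i\triangleq\frac{\theta\sigma_iL_i}{\mu_i},\quad S\triangleq\max_iS_i,\quad L\triangleq\max_iL_i,\quad s_i\triangleq\frac{S_i}S,\quad \tau_i\triangleq\frac{L_i}L .
$$

From now on, time is measured in units of $L/v_x$ and $z_i$ in units of the sliding deflection $2\mu_i/(\theta\sigma_i)$. Set

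$$
V\triangleq\frac S{v_x}\begin{bmatrix}v_y+l_1r\\ v_y-l_2r\end{bmatrix},\qquad v\triangleq V-SU,\qquad f_i\triangleq\langle z_i\rangle,\qquad w_i\triangleq z_i+\frac{\psi_i}{\phi_i}f_i .
$$

Then $q(V)$ is a positive multiple of $r$. Averaging (2) gives $\tau_i\dot f_i=\phi_i(s_iv_i-s_i|v_i|f_i-\mathscr Kz_i)$, so the model becomes

$$
\dot V=AV-Mf+b,\qquad AV\triangleq-\Omega\,q(V)\,(1,1)^{\mathrm T}, \tag{4a}
$$

$$
\tau_i\partial_tw_i+\partial_\xi w_i=s_i\bigl(v_i-|v_i|z_i\bigr),\qquad w_i(0,t)=\psi_i\langle w_i\rangle. \tag{4b}
$$

In these equations, $z_i=w_i-\psi_i\langle w_i\rangle$ and $f_i=\phi_i\langle w_i\rangle$. The constant vector $b$ collects the wind terms, and

$$
\Omega\triangleq\frac L{l_1+l_2},\qquad
M_{ij}\triangleq\frac{SL}{v_x^2}\Bigl(\frac1m+(-1)^{i+j}\frac{l_il_j}{I_z}\Bigr)F_j^{\max}.
$$

The functions $p_i$ and $P_i$ are extended by zero for $\xi>1$. Tire states are taken in

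$$
\mathcal Z_i\triangleq\Bigl\{z_i\ \Big|\ \|w_i\|_\infty\le\frac1{\phi_i},\ \ \Bigl|\int_0^1p_i(\xi+\eta)z_i(\xi)\,\mathrm d\xi\Bigr|\le P_i(\eta)\ \text{ for all }\eta\in[0,1]\Bigr\}. \tag{5}
$$

This closed set contains every deflection within the sliding limit $|z_i|\le1$, and Lemma 2.2 shows that it is invariant. On it, $|f_i|\le1$ and $1+|z_i|\le2/\phi_i$.

The state $x=(V,z)$ ranges over $\mathcal X_0\triangleq\mathbb R^2\times\mathcal Z_1\times\mathcal Z_2$, with the topology of $\mathcal X\triangleq\mathbb R^2\times L^2((0,1);\mathbb R^2)$. Lipschitz statements on $\mathcal X_0$ refer to the stronger norm

$$
\|x\|\triangleq|V|+\tfrac1{10}\max_i\tau_i\|w_i\|_\infty .
$$

The nonlinearity in (4) is locally Lipschitz on $\mathcal X$. Picard iteration therefore gives unique mild solutions for bounded measurable inputs, with continuous dependence on the data (compare Romano et al. 2026a, Theorem 2.1). Solutions in $\mathcal X_0$ are global, because the tire states stay bounded.

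### 2.2 Assumptions and preliminaries

Three assumptions are in force throughout.

**Assumption 2.1 (Tires).** On each axle, $\psi_i\le1/10$, $\int_0^1\xi p_i\,\mathrm d\xi\le1/2$, and $2\psi_i\bigl(p_i(1)+\int_0^1|p_i'|\bigr)P_i\le p_i$ on $[0,1]$.

This holds for every nonincreasing pressure with $\psi_i\le1/10$ and $\psi_ip_i(0)\le1/2$. For a rigid carcass, it also holds for the parabolic pressure.

**Assumption 2.2 (Limit oversteer).** $l_1F_1^{\max}>l_2F_2^{\max}+|l_{\rm w}F_{\rm w}|$.

Let $\kappa\triangleq|M|$ and $\chi\triangleq\max\{0,M_{21}/M_{11},M_{12}/M_{22}\}$. The number $\chi$ is smaller than one and does not depend on the speed.

**Assumption 2.3 (Short patches and high speed).** $\Omega\le1/20$ and, for some $\gamma\in[1/3,1)$,

$$
\frac65\kappa<\Omega\,\frac{(1-\gamma)^2}{1+\gamma},\qquad 12\kappa<\frac{\gamma-\chi}{1+\gamma}. \tag{6}
$$

Since $\kappa$ is proportional to $v_x^{-2}$, (6) is an explicit lower bound on the speed. It implies $\kappa\le1/72$. The assumptions are unchanged by the reflection $(x,U,b)\mapsto-(x,U,b)$, so every one-sided statement below has a mirror image.

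The steady axle forces are $F_i^0(\alpha_i)=F_i^{\max}\varphi_i(S_i\alpha_i)$, where

$$
\varphi_i(y)\triangleq\operatorname{sgn}(y)\int_0^1p_i(\xi)\bigl(1-\mathrm e^{-|y|\xi}\bigr)\mathrm d\xi .
$$

By Assumption 2.2, the moment balance $l_1F_1^0(\alpha_1)=l_2F_2^0(\alpha_2)+l_{\rm w}F_{\rm w}$ defines $\alpha_1$ as a bounded $C^1$ function of $\alpha_2\in\mathbb R$. The equilibria for a constant input then correspond to the solutions of

$$
\delta_1-\delta_2=\mathcal H(\alpha_2)\triangleq\alpha_2-\alpha_1+\frac{l_1+l_2}{mv_x^2}\bigl(F_{\rm w}-F_1^0(\alpha_1)-F_2^0(\alpha_2)\bigr). \tag{7}
$$

The *handling curve* $\mathcal H$ satisfies $\mathcal H'\to1$ at $\pm\infty$. Positive slope corresponds to static instability.

A number $d$ is called *regular* if $\mathcal H'>0$ on $\mathcal H^{-1}(d)$. In that case $U_d$ has exactly one equilibrium, denoted by $x_d=(V_d,z_d)$. Every $d$ with $|d|>\delta_0$ is regular, where

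$$
\delta_0\triangleq\max\{|\mathcal H(\alpha)|\mid\mathcal H'(\alpha)\le0\}<\infty, \tag{8}
$$

with $\delta_0\triangleq0$ if the set is empty.

The next two lemmas concern a single axle, whose index is omitted.

**Lemma 2.1 (Fading memory).** *Let $a(t)\ge0$ be locally bounded, and let*

$$
\tau\partial_t\omega+\partial_\xi\omega=-a(t)\bigl(\omega-\psi\langle\omega\rangle\bigr)+g,\qquad\omega(0,t)=\psi\langle\omega\rangle,\qquad\omega(\cdot,0)=\omega_0. \tag{9}
$$

*There are nonnegative kernels $h,G=O(\mathrm e^{-t})$, independent of $a$, such that*

$$
|\langle\omega\rangle|\le\tau\|\omega_0\|_\infty h+h*\|g\|_\infty,
$$

$$
\max\bigl\{\|\omega\|_\infty,\|\omega-\psi\langle\omega\rangle\|_\infty\bigr\}\le\tau\|\omega_0\|_\infty G+G*\|g\|_\infty .
$$

*They satisfy $\tau G\le1.1$, $G[0]\ge1$, and*

$$
h[\tfrac18]\le0.6,\quad h[\tfrac38]\le0.7,\quad\phi h[\tfrac38]\le0.63,\quad h[1]\le1.06,\quad G[\tfrac18]\le1.2,\quad G[\tfrac12]\le1.5. \tag{10}
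$$

*Proof.* It suffices to treat $\tau=1$. Rescaling time replaces a kernel $k$ by $k(t/\tau)/\tau$, and $k[\lambda]$ by $k[\tau\lambda]$.

Integration along characteristics gives

$$
\begin{aligned}
\langle\omega\rangle(t)={}&\mathrm e^{-\int_0^ta}\int_0^1p(\xi+t)\omega_0(\xi)\,\mathrm d\xi
+\int_0^t\mathrm e^{-\int_{t'}^ta}\int_0^1p(\xi+t-t')g(\xi,t')\,\mathrm d\xi\,\mathrm dt'\\
&+\psi\int_0^t\mathrm e^{-\int_{t'}^ta}\bigl[p(t-t')+a(t')P(t-t')\bigr]\langle\omega\rangle(t')\,\mathrm dt'.
\end{aligned} \tag{11}
$$

This Volterra equation has a nonnegative kernel. Hence (9) preserves nonnegativity, also when a nonnegative source is added at the boundary.

Let $\Theta$ be the solution for $a=0$, $g=0$, $\omega_0=1$, and set $h\triangleq\langle\Theta\rangle$. Then $h=P+\psi p*h$ and $h'=-\phi p+\psi p*h'$, so $h$ is nonincreasing. The function $\Theta$ equals $1$ for $\xi>t$ and $\psi h(t-\xi)$ for $\xi<t$. Thus $\Theta\ge\psi\langle\Theta\rangle$, and $\Theta$ is a supersolution for every $a\ge0$.

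Duhamel's formula now gives the two estimates, with $G\triangleq\|\Theta\|_\infty+\psi h$. For $0<\lambda\le1$,

$$
P[\lambda]\le\frac{\mathrm e^\lambda-1}{2\lambda},\qquad
h[\lambda]=\frac{P[\lambda]}{\phi-\psi\lambda P[\lambda]},\qquad
G[\lambda]=\frac{\mathrm e^\lambda-1}\lambda+\psi(1+\mathrm e^\lambda)h[\lambda].
$$

The first bound uses $\mathrm e^{\lambda\xi}-1\le\xi(\mathrm e^\lambda-1)$. Substituting $\psi\le1/10$ gives (10). The exponential decay follows because $h$ is monotone and $h[1]$ is finite. ∎

If $w$ and $\tilde w$ solve (4b) with slips $v$ and $\tilde v$, their difference solves (9) with

$$
a=s|\tilde v|,\qquad g=s\bigl[\tilde v-v-(|\tilde v|-|v|)z\bigr],\qquad\|g\|_\infty\le\frac2\phi|\tilde v-v|\quad\text{for }z\in\mathcal Z. \tag{12}
$$

With a flexible carcass, $|z|$ can exceed one, so $g$ need not have the sign of $\tilde v-v$. The integral constraints in (5) compensate for this.

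**Lemma 2.2 (Invariance and monotonicity).** *The set $\mathcal Z$ is invariant under every locally bounded slip. If two solutions start from the same state in $\mathcal Z$ and $\tilde v\ge v$, then $\tilde f\ge f$, and $\tilde f\equiv f$ only if $\tilde v=v$ almost everywhere. If $\tilde v-v\ge\epsilon$ on $[0,1]$, then $\int_0^1(\tilde f-f)\,\mathrm dt\ge c\epsilon$, where $c$ is uniform for bounded slips.*

*Proof.* Rescale time so that $\tau=1$. The function $w$ solves (9) with $a=s|v|$ and $g=sv$. The constants $\pm1/\phi$ are a supersolution and a subsolution. Hence $|w|\le1/\phi$, $|f|\le1$, and $|z|\le11/9$.

Define $Z^\pm(\eta,t)\triangleq P(\eta)\mp\int_0^1p(\xi+\eta)z(\xi,t)\,\mathrm d\xi$. Along the lines $\eta+t=\text{const}$, the equation for $z$ gives

$$
(\partial_t-\partial_\eta)Z^\pm=-aZ^\pm+p+P\bigl[\phi(a\mp sv)+\psi a(1\mp f)\mp\psi\mathscr Kz\bigr]\ge-aZ^\pm+\frac p3 .
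$$

The inequality holds because Assumption 2.1 gives $\psi|\mathscr Kz|P\le11p/18$. Since $Z^\pm(1,t)=0$ and $Z^\pm(\eta,0)\ge0$,

$$
Z^\pm(\eta,t)\ge\tfrac13\mathrm e^{-\int_0^ta}\bigl[P(\eta)-P(\eta+t)\bigr]\ge0 .
$$

This proves invariance.

For $g$ as in (12), the integral of $p(\xi+t-t')g(\xi,t')$ over $\xi$ is at least $s(\tilde v-v)(t')\min_\pm Z^\pm(t-t',t')$. If both slips are bounded by $C$ on $[0,t]$, then (11) yields

$$
\tilde f(t)-f(t)\ge\frac{\phi s}3\mathrm e^{-Ct}\int_0^t\bigl[P(t-t')-P(t)\bigr](\tilde v-v)(t')\,\mathrm dt' .
$$

The remaining claims follow because $P$ is strictly decreasing on $[0,1]$. ∎

## 3 Recoverable set and controller design

A motion is a *left spin* if $r(t)\to+\infty$, and a *right spin* if $r(t)\to-\infty$. Let $\mathcal S_d^+$, $\mathcal S_d^-$, and $\mathcal W_d$ be the sets of initial states whose motion under $U_d$ is, respectively, a left spin, a right spin, and bounded. The candidate recoverable set is

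$$
\mathcal R\triangleq\mathcal S^+_{\bar\delta}\cap\mathcal S^-_{-\bar\delta}. \tag{13}
$$

**Lemma 3.1 (Spins).**

1. *Every motion under bounded steering is bounded or is a spin. Motions that remain in $\mathcal R$ are bounded uniformly over bounded sets of initial states.*
2. *For each $d$, every left spin eventually enters $\mathcal S_d^+$, and every right spin eventually enters $\mathcal S_d^-$.*
3. *The sets $\{(x,d)\mid x\in\mathcal S_d^\pm\}$ are open in $\mathcal X_0\times\mathbb R$.*
4. *Every bounded subset of $\mathcal X_0$ lies in $\mathcal S_d^\pm$ when $\pm d$ is sufficiently large.*

*Proof.* Write $q=q(V)$. Then $\dot V_1=-\Omega q+O(1)$ and $\dot q=-m_1f_1+m_2f_2+b_0$, where $m_2>0$ and, by Assumption 2.2, $m_1>m_2+|b_0|$. Choose $R_0$ so that $c\triangleq m_1\varphi_1(s_1R_0)-m_2-|b_0|>0$.

As long as $v_1\le-R_0$, Lemmas 2.1 and 2.2 give $f_1\le-\varphi_1(s_1R_0)+O(\mathrm e^{-t})$. Hence $q(t)\ge q(0)+ct-O(1)$. If $q(0)\ge-C$, the increase of $V_1$ is therefore bounded in terms of $C$ alone. Consequently, there is $R_C$ such that

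$$
q(0)\ge-C,\quad V_1(0)\le S\inf_t\delta_1(t)-R_C\quad\Longrightarrow\quad\text{the motion is a left spin}. \tag{14}
$$

This proves claim 4. In a left spin, $q\to\infty$ and $V_1\to-\infty$, so the premise of (14) eventually holds with a margin. This proves claim 2 and, by continuous dependence, claim 3.

Finally, $\dot V_1\le0$ implies a fixed lower bound on $q$. By (14) and its mirror image, a motion that does not spin, or that remains in $\mathcal R$, satisfies $|V_1(t)|\le\max\{|V_1(0)|,C\}$. Since $\dot V_1=-\Omega q+O(1)$ and $\dot q=O(1)$, this also bounds $q$. ∎

### 3.1 Motions under constant steering

Fix a regular $d$ and let $U=U_d$. The set $\mathcal W_d$ is described in three steps.

#### 3.1.1 Step 1: an exact planar reduction

A solution on $(-\infty,0]$ with values in $\mathcal X_0$ is called *slow* if its rigid-body part $Y$ satisfies $\sup_{t\le0}\mathrm e^{t/8}|Y(t)|<\infty$. Slow solutions are continued to positive times by (4).

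**Lemma 3.2.** *The rigid-body parts of slow solutions are exactly the solutions of a planar ODE*

$$
\dot Y=\mathcal F(Y),\qquad\operatorname{Lip}(\mathcal F-A)\le\tfrac65\kappa,\qquad\operatorname{Lip}\mathcal F\le\tfrac18. \tag{15}
$$

*Every motion under $U_d$ has a slow solution, called its shadow, with*

$$
|V(t)-Y(t)|\le0.034\,\mathrm e^{-t},\qquad t\ge0. \tag{16}
$$

*Proof.* By Lemma 2.1 and (12), a continuous slip history on $(-\infty,0]$ determines a unique tire history in $\mathcal Z_i$. By (10), the resulting map $Y\mapsto f$ is $6/5$-Lipschitz in the weighted supremum norm. Therefore

$$
Y\mapsto Y_0-\int_t^0(AY-Mf+b)\,\mathrm dt'
$$

is a contraction, with constant $8(2\Omega+6\kappa/5)\le14/15$. So there is exactly one slow solution through each $Y_0$.

If $D$ is the difference of two slow solutions and $N$ is its weighted norm, then

$$
\mathrm e^{t/8}|D(t)|\le\mathrm e^{t/8}|D(0)|+\tfrac{14}{15}(1-\mathrm e^{t/8})N,\qquad t\le0 .
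$$

Thus $N=|D(0)|$. Setting $\mathcal F(Y_0)\triangleq\dot Y(0)$ and using time invariance gives (15).

For (16), take the slow solution with $Y(T)=V(T)$, and now let $N\triangleq\max_{[0,T]}\mathrm e^t|V-Y|$. The initial values of $w_i$ differ by at most $2/\phi_i$, so the forces differ by at most $2(\tau_ih+h*|V-Y|)$. Integrating (4a) backward from $T$ gives

$$
N\le2\Omega N+2.12\,\kappa(1+N),
$$

whence $N\le0.034$. Finally, let $T\to\infty$ along a sequence for which $Y(0)$ converges. ∎

#### 3.1.2 Step 2: the planar phase portrait

Introduce

$$
\ell(e)\triangleq\frac{\min\{\gamma e_1-e_2,\ e_1-\gamma e_2\}}{1+\gamma},\qquad\mathcal C\triangleq\{e\ne0\mid\ell(e)\ge0\}.
$$

The function $\ell$ is superadditive and 1-Lipschitz, and $\ell(e+\beta e^\circ)=\ell(e)+\beta$.

A unit vector in $\mathcal C$ either has $e_1\ge0\ge e_2$, or equals $(1,\eta)$ or $-(\eta,1)$ with $0<\eta\le\gamma$. In each case, the first inequality in (6) gives

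$$
q(e)>0,\qquad\Omega\,q(e)^2>\tfrac65\kappa\,|e|\,(|e_1|+|e_2|),\qquad e\in\mathcal C. \tag{17}
$$

Let $M_1,M_2$ be the columns of $M$, and let $\mathcal C_0$ be the convex cone generated by $M_1$ and $-M_2$. Checking the two generators and using superadditivity gives

$$
\ell(g)\ge\frac{\gamma-\chi}{1+\gamma}\,|g|,\qquad g\in\mathcal C_0. \tag{18}
$$

Let $\Gamma$ be the set of points whose forward orbit under (15) is bounded.

**Lemma 3.3.**

1. *Every solution in $\Gamma$ converges to $V_d$. The only solution bounded on all of $\mathbb R$ is $V_d$.*
2. *Along a solution in $\Gamma$, each $Y_i$ is monotone and $|\dot Y|\le3|\dot Y_i|$.*
3. *If $Y_0\in\Gamma$ and $e\in\mathcal C$, then $Y_0+e$ starts a left spin and $Y_0-e$ starts a right spin.*

*Proof.* Fix $e\in\mathcal C$ and use the coordinates $y=\det(e,Y)$ and $q=q(Y)$. Let $y_d$ be the value of $y$ at $V_d$.

*The nullcline.* One has $\dot y=-\Omega q(e)q+O(1)$. By (15) and (17), $\dot y$ decreases in $q$ at a uniformly positive rate. Hence $\dot y$ has the sign of $n(y)-q$, for some bounded Lipschitz function $n$.

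Let $\nu(y)$ be the value of $\dot q$ on the nullcline $q=n(y)$. It vanishes only at $y_d$, because the equilibrium is unique. As $y\to\pm\infty$ along the nullcline, the past front slip tends to $\pm\infty$ on bounded time intervals. Then $f_1\to\pm1$ by Lemmas 2.1 and 2.2. Assumption 2.2 therefore gives $(y-y_d)\nu(y)<0$ for $y\ne y_d$.

*Claims 1 and 2.* The regions

$$
Q^+=\{y<y_d,\ q>n(y)\},\qquad Q^-=\{y>y_d,\ q<n(y)\}
$$

are forward invariant, and every boundary point other than $V_d$ enters them immediately. Here one uses that $q-n(y)$ has derivative $\nu(y)$ on the nullcline, since $\dot y=0$ there and $n$ is Lipschitz.

A bounded half-orbit with monotone $y$ converges to an equilibrium, because its limit set lies both on a line $y=\text{const}$ and on the nullcline. Thus solutions in $Q^\pm$ are unbounded. By Lemma 3.1, they are left spins in $Q^+$ and right spins in $Q^-$.

A nonconstant solution in $\Gamma$ therefore never meets the closures of $Q^\pm$. It satisfies $(y-y_d)\dot y<0$ at all times, which proves claim 1. Since $e\in\mathcal C$ was arbitrary, $\dot Y$ is nonzero and never lies in $\mathcal C\cup-\mathcal C$. Hence $\gamma<\dot Y_1/\dot Y_2<1/\gamma$, which proves claim 2.

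*The equilibrium is a saddle.* Let $v_i^\star$ be the equilibrium slips. The linearization of (4) is

$$
\dot D=AD-M\bigl(\phi_i\langle\omega_i\rangle\bigr)_{i=1,2},\qquad\omega_i\text{ solves (9) with }a=s_i|v_i^\star|,\ \ g=s_i\mathrm e^{-a\xi}D_i. \tag{19}
$$

The absolute value causes no difficulty: it is smooth near $v_i^\star\ne0$, and the equilibrium deflection vanishes if $v_i^\star=0$. The contraction of Step 1 applies to (19), so its slow solutions satisfy $\dot D=JD$ for a matrix $J$.

Consider pairs of distinct slow solutions of (4) whose values at time zero tend to $V_d$. Their differences, normalized at time zero, are bounded by $\mathrm e^{|t|/8}$ and locally equicontinuous. By (12) and Lemma 2.1, every limit is a slow solution of (19). Consequently,

$$
\mathcal F(\tilde Y)-\mathcal F(Y)=J(\tilde Y-Y)+o(|\tilde Y-Y|)\qquad\text{as }Y,\tilde Y\to V_d. \tag{20}
$$

A nonzero vector in $\ker J$ would give a constant solution of (19), which $\mathcal H'\ne0$ excludes. In the coordinates $(y,q)$, $J_{12}<0$ and $0\ge\nu'(y_d)=-\det J/J_{12}$. Hence $\det J<0$.

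*Claim 3.* Suppose that two distinct points of $\Gamma$ have the same $y$. Their orbits are distinct, and $y$ tends strictly monotonically to $y_d$ along both. After shifting time on each orbit, one obtains two solutions that stay arbitrarily close to $V_d$, converge to it, and initially differ by a nonzero multiple of $e$.

By (17), $e$ is not an eigenvector of $J$. By (20), the difference therefore starts in an invariant cone of the saddle in which it grows exponentially. This is a contradiction.

The ray $\{Y_0+\beta e\mid\beta>0\}$ thus misses $\Gamma$. It is covered by the two open sets of left and right spins, so it lies in one of them. For large $\beta$, the solution enters $Q^+$ within unit time, since $q$ is large and $\dot q=O(1)$. The opposite ray is treated in the same way. ∎

By (16) and Lemma 2.1, every motion in $\mathcal W_d$ converges to $x_d$ in the norm $\|\cdot\|$.

#### 3.1.3 Step 3: the stable manifold of the ODE-PDE system

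Estimate (16) locates $\mathcal W_d$ only up to a fixed error. An exact result needs a bound on differences of shadows. For a nonsmooth system, this does not follow from the contraction argument alone. It is obtained here from the monotonicity of the slips along $\Gamma$.

**Lemma 3.4.** *Let $x\in\mathcal W_d$ and $\tilde x\in\mathcal X_0$. Denote the rigid-body parts of their motions by $V,\tilde V$, and their shadows by $Y,\tilde Y$. Then*

$$
\bigl|(\tilde V-V)(0)-(\tilde Y-Y)(0)\bigr|\le12\kappa\,\|\tilde x-x\|. \tag{21}
$$

*Proof.* Set $D\triangleq\tilde Y-Y$, $R\triangleq\tilde V-V-D$, and $\rho\triangleq|D(0)|$. By (15), $|D(t)|\le\rho\,\mathrm e^{|t|/8}$. By (16), $N\triangleq\sup_{t\ge0}\mathrm e^{3t/8}|R(t)|$ is finite.

Fix an axle $i$. Let $v,\tilde v$ and $z,\tilde z$ be the slips and deflections of the two motions, and let $u,\tilde u$ and $\zeta,\tilde\zeta$ be those of the shadows. Let $\omega$ be $\tilde w-w$ minus the corresponding difference for the shadows. It solves (9) with $a=s_i|\tilde v|$ and $g=s_i(g_0-g_1-g_2-g_3)$, where

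$$
\begin{aligned}
g_0&=R_i-(|\tilde v|-|v+D_i|)z, & g_1&=(|\tilde v|-|\tilde u|)(\tilde\zeta-\zeta),\\
g_2&=(|v+D_i|-|v|)(z-\zeta), & g_3&=(|v+D_i|-|v|-|u+D_i|+|u|)\zeta .
\end{aligned}
$$

Clearly $\|g_0\|_\infty\le(2/\phi_i)|R|$. For the other terms, write $I_j\triangleq\int_0^\infty\mathrm e^{3t/8}\|g_j\|_\infty\,\mathrm dt$, and recall that $2/\phi_i\le20/9$.

Lemma 2.1, applied over the whole past, gives $\|\tilde\zeta-\zeta\|_\infty\le\frac83|D(t)|$. The same bound holds for the shadows' difference in $w$. Therefore

$$
I_1\le\tfrac83\cdot0.034\cdot2\rho\le0.19\rho,\qquad
\tau_i\|\omega_0\|_\infty\le W+\tfrac83\rho,
$$

where $W\triangleq\max_j\tau_j\|(\tilde w_j-w_j)(\cdot,0)\|_\infty$.

Applying Lemma 2.1 to $z-\zeta$, and using (16), gives

$$
I_2\le\rho\int_0^\infty\mathrm e^{t/2}\|z-\zeta\|_\infty\,\mathrm dt\le\tfrac{20}9\cdot1.5\,(1+2\cdot0.034)\rho=3.56\rho .
$$

For $I_3$, note first that (15) implies, for $t'\ge0$,

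$$
|u(t-t')-u(t)|\le8(\mathrm e^{t'/8}-1)|\dot Y(t)|\le2(\mathrm e^{t'/2}-1)|\dot Y(t)| .
$$

The shadow's $w$ solves (9) with source $s_iu$, and $2(G[\frac12]-G[0])\le1$. Since $Y$ lies in $\Gamma$, Lemmas 2.1 and 3.3 yield

$$
\|\zeta\|_\infty\le1.2|u|+|\dot Y|\le1.2|u|+3|\dot u| .
$$

On the interval $[k,k+1]$, one has $|D_i|\le a_k\triangleq\rho\,\mathrm e^{(k+1)/8}$ and $|v-u|\le b_k\triangleq0.034\,\mathrm e^{-k}$. The scalar factor in $g_3$ has modulus at most $2\min\{a_k,b_k\}$, and it vanishes unless $|u|\le a_k+b_k$. Because $u$ is monotone, the integral of $|\dot u|$ over that set of times is at most $2(a_k+b_k)$. Hence

$$
\int_k^{k+1}\|g_3\|_\infty\,\mathrm dt\le14.4\min\{a_k,b_k\}(a_k+b_k)\le28.8\,a_kb_k .
$$

Summing over $k\ge0$ gives

$$
I_3\le28.8\cdot0.034\,\frac{\mathrm e^{1/2}}{1-\mathrm e^{-1/2}}\,\rho\le4.11\rho .
$$

Altogether, $\tau_i\|\omega_0\|_\infty+I_1+I_2+I_3\le W+10.6\rho$ on each axle.

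Now integrate $\dot R=AR-M(\phi_i\langle\omega_i\rangle)_i$ from $t$ to infinity. Lemma 2.1 and (10) give

$$
N\le\tfrac83(2\Omega+1.4\kappa)N+0.63\kappa(W+10.6\rho).
$$

The coefficient of $N$ on the right is at most $0.32$, so $|R(0)|\le\kappa(W+10\rho)$. Finally, $\rho\le|(\tilde V-V)(0)|+|R(0)|$ and $10/(1-10\kappa)\le12$. This proves (21). ∎

**Proposition 3.1 (Barrier function).** *For every $x\in\mathcal X_0$ there is exactly one number $B_d(x)$ such that $x-B_d(x)(e^\circ,0)\in\mathcal W_d$. Moreover, $\mathcal S_d^\pm=\{\pm B_d>0\}$ and*

$$
|B_d(\tilde x)-B_d(x)|\le\tfrac75\|\tilde x-x\|,\qquad B_d\bigl(x+(g,0)\bigr)\ge B_d(x)+c_0|g|\quad\text{for }g\in\mathcal C_0, \tag{22}
$$

*where $c_0>0$ does not depend on the regular value $d$.*

*Proof.* By Lemmas 3.3 and 3.4, if $x\in\mathcal W_d$ and $\ell(\pm(\tilde V-V))>12\kappa\|\tilde x-x\|$, then $\tilde x\in\mathcal S_d^\pm$. Note that $12\kappa\le1/6$.

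Taking $x=x_d$ shows that every line with direction $(e^\circ,0)$ has one end in $\mathcal S_d^+$ and the other in $\mathcal S_d^-$. By connectedness, it meets $\mathcal W_d$. Taking $x$ to be such an intersection point gives uniqueness and the sign statement.

For arbitrary $x,\tilde x$, let $\beta=B_d(\tilde x)-B_d(x)$. Their two projections lie in $\mathcal W_d$, so the criterion above must fail for them. This means that

$$
\beta+12\kappa|\beta|\ge\ell(\tilde V-V)-12\kappa\|\tilde x-x\| .
$$

If $\beta<0$, it follows that $|\beta|\le\frac75\|\tilde x-x\|$. Exchanging the two states covers $\beta>0$. For $\tilde x=x+(g,0)$, the same inequality, together with (18) and (6), gives the second bound in (22). ∎

### 3.2 The recoverable set

Time-varying steering can now be compared with constant steering. Write $U\succeq\tilde U$ if $\delta_1\ge\tilde\delta_1$ and $\delta_2\le\tilde\delta_2$. Admissibility means exactly that $U_{\bar\delta}\succeq U\succeq U_{-\bar\delta}$.

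**Proposition 3.2 (Comparison).** *Let $d$ be regular, and let $x(t)$ be a motion under a bounded steering signal with $U\succeq U_d$ on $[0,T]$.*

1. *If $B_d(x(0))\ge0$, then $B_d(x(T))\ge0$. Equality holds only if $B_d(x(0))=0$ and $U=U_d$ almost everywhere on $[0,T]$.*
2. *If $T=1$, $U\succeq U_{d+\epsilon}$ with $\epsilon>0$, and $B_d(x(1))\le0$, then $B_d(x(0))\le-c\epsilon$. The constant $c$ is uniform for bounded $x(0)$, $U$, and $d$.*

*In addition, for regular values $d<\tilde d$,*

$$
\mathcal W_d\cup\mathcal S_d^+\subset\mathcal S^+_{\tilde d}. \tag{23}
$$

*Proof.* Set $U=U_d$ after time $T$. Introduce auxiliary tires $\hat z$ that start from $z(\cdot,0)$ and are driven by the slip $V(t)-SU_d$, along the actual rigid-body motion. The state $\hat x=(V,\hat z)$ solves (4) with constant input $U_d$ and the additional term $g=M(\hat f-f)$ in (4a). By Lemma 2.2, $g(t)\in\mathcal C_0$.

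Let $\beta(t)\triangleq B_d(\hat x(t))$. Compare $\hat x$ with the motion under $U_d$ that starts at time $t$ from $\hat x(t)-\beta(t)(e^\circ,0)$. That motion remains in $\mathcal W_d$. After a short time $\eta$, the two states differ by $(\beta e^\circ+\eta g,0)$ plus an error. By (12) and $\tau G\le1.1$, the error has norm at most $\eta(2\Omega+\frac14)|\beta|+o(\eta)$. It follows from (22) that $\beta$ is locally Lipschitz and

$$
\dot\beta\ge-\tfrac12|\beta|+c_0|g|\qquad\text{almost everywhere}. \tag{24}
$$

Suppose that $\beta$ is positive at some time. By (24), $\beta(t)\ge c\,\mathrm e^{-t/2}$ from then on. After time $T$, the actual and auxiliary tires have the same slip, so $\|x(t)-\hat x(t)\|=O(\mathrm e^{-t})$. Hence $B_d(x(t))>0$ for large $t$, and therefore $x(T)\in\mathcal S_d^+$.

If $\beta(0)\ge0$, then (24) makes $\beta$ positive unless $\beta(0)=0$ and $g\equiv0$. Since $M$ is invertible, Lemma 2.2 shows that $g\equiv0$ forces $U=U_d$ almost everywhere. This proves claim 1.

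In the situation of claim 2, $\beta$ is never positive. Integrating (24) and using Lemma 2.2 gives

$$
\beta(0)\le-c_0\mathrm e^{-1/2}\int_0^1|g|\,\mathrm dt\le-c\epsilon .
$$

For (23), first apply $U_d$ from the equilibrium $x_{\tilde d}$. By the mirror image of claim 1, the motion stays in $\{B_{\tilde d}\le0\}$. By Lemma 3.1, it is not a left spin, so $B_d(x_{\tilde d})\le0$. Equality would contradict claim 1 for the constant motion $x_{\tilde d}$ under $U_{\tilde d}$. Thus $B_d(x_{\tilde d})<0$.

Now apply $U_{\tilde d}$ from any state with $B_d\ge0$. The motion stays in $\{B_d\ge0\}$. It can neither converge to $x_{\tilde d}$ nor be a right spin, so it is a left spin. ∎

An equilibrium is called a *target* if its constant input is admissible and $|\delta_1|<\bar\delta_1$. Targets need not be small, and they include countersteered drifts.

**Lemma 3.5 (Local transfer).** *Every target has a neighborhood in $\mathcal X_0$ in which any state can be driven exponentially to any target of that neighborhood by admissible steering.*

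*Proof.* As observed after (19), the nonlinearity in (4) equals its linearization at a target plus a remainder whose local Lipschitz constant on $\mathcal X\times\mathbb R^2$ tends to zero. It therefore suffices to stabilize the linearization by a bounded feedback $\mathscr L$ acting on $\delta_1$. For each nearby target $(x^\star,U^\star)$, the law $\delta_1=\delta_1^\star+\mathscr L(x-x^\star)$, $\delta_2=\delta_2^\star$ is then admissible and exponentially stabilizing on a common neighborhood.

The tire blocks of (19) are exponentially stable on $L^2$. Indeed, by (11) their solutions are bounded after one transit time, and Lemma 2.1 then applies. The remaining terms have finite rank. So the spectrum in $\operatorname{Re}\lambda\ge0$ consists of finitely many eigenvalues of finite multiplicity, and the complementary subspace is exponentially stable (Engel and Nagel 2000, Section V.3).

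Stabilizability thus reduces to the Hautus condition

$$
\operatorname{rank}\bigl[\lambda I-A+MK(\lambda),\ \ k_1(\lambda)M_1\bigr]=2,\qquad\operatorname{Re}\lambda\ge0 .
$$

Here $K=\operatorname{diag}(k_1,k_2)$ contains the transfer functions from slip to force, and $|k_i|\le6/5$ by Lemma 2.1. For $|\lambda|>1/8$, the first block is invertible.

Let $|\lambda|\le1/8$. If $k_1(\lambda)=0$, the front tire's response profile to a unit slip has zero mean. By (9) and (19), it then equals $s_1\mathrm e^{-a\xi}\int_0^\xi\mathrm e^{-\tau_1\lambda\eta}\,\mathrm d\eta$. This function has positive real part, a contradiction. Thus $k_1(\lambda)\ne0$.

Finally, $e=M_1$ belongs to $\mathcal C$, and (17) gives

$$
\det\bigl(e,(\lambda I-A+MK)e\bigr)=\Omega q(e)^2+\det(e,MKe)\ne0 .
$$

The rank condition follows. ∎

The first main result can now be stated.

**Theorem 3.1 (Exact recoverable set).** *Consider (1)–(2) on $\mathcal X_0$, with constant friction coefficients, under Assumptions 2.1–2.3. Suppose that $\bar\delta>\delta_0$, and let $\mathcal R$ be given by (13).*

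1. *From every $x_0\in\mathcal R$, and for every target, some admissible steering signal makes the state converge exponentially to that target.*
2. *From every $x_0\notin\mathcal R$, every admissible steering signal produces a spin. The only exception is $x_0\in\mathcal W_{\pm\bar\delta}$ with $U=U_{\pm\bar\delta}$ almost everywhere, in which case the state converges to the full-lock equilibrium $x_{\pm\bar\delta}$.*
3. *The set $\mathcal R$ is the open region between the two disjoint Lipschitz graphs $\mathcal W_{\bar\delta}$ and $\mathcal W_{-\bar\delta}$. Every line with direction $(e^\circ,0)$ meets it in a nonempty bounded open interval.*

*Proof.* Proposition 3.1 gives $\mathcal R=\{B_{-\bar\delta}<0<B_{\bar\delta}\}$, and (23) gives $B_{-\bar\delta}<B_{\bar\delta}$ everywhere. Together with Lemma 3.1, this proves claim 3.

*Claim 1.* By openness, there is $d\in(\delta_0,\bar\delta)$ with $x_0\in\mathcal S_d^+$. Under $U_{-\bar\delta}$, the motion from $x_0$ would be a right spin, and so would enter $\mathcal S_d^-$. It therefore meets $\mathcal W_d$ at a finite time. Switching to $U_d$ at that time makes the state converge to the target $x_d$.

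The set of targets is path connected. Indeed, $\{|\mathcal H|<\bar\delta\}$ is an interval, because $\pm\bar\delta$ are regular. For each $\alpha_2$ in this interval, the target inputs satisfying (7) form a segment containing $U_{\mathcal H(\alpha_2)}$.

Cover a path from $x_d$ to the prescribed target by finitely many neighborhoods from Lemma 3.5. Each local transfer enters the next neighborhood in finite time, and the last one converges exponentially.

*Claim 2.* By symmetry and Proposition 3.2, it suffices to treat $x_0\in\mathcal S^+_{-\bar\delta}$. Every admissible motion then remains in this set, so it is not a right spin. Suppose that it is bounded.

All values $d\le-\bar\delta$ are regular. By Lemma 3.1 and (23), for each $t$ there is a unique $d(t)<-\bar\delta$ with $x(t)\in\mathcal W_{d(t)}$. By Proposition 3.2, $d(t)$ is strictly decreasing. By Lemma 3.1, it has a finite limit $d_\infty$.

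Thus $B_{d_\infty}(x(t))<0$ for all $t$. Claim 2 of Proposition 3.2, with $\epsilon=-\bar\delta-d_\infty$, improves this to $B_{d_\infty}(x(t))\le-c\epsilon$.

In the equation for $z_i$, the damping coefficient and the source are bounded and independent of $\xi$. Integration along characteristics therefore bounds $\partial_\xi z_i$ uniformly for $t\ge1$. Hence $x(t_n)\to x_\infty$ in $\|\cdot\|$ along some sequence $t_n\to\infty$, and $x_\infty\in\mathcal S^-_{d_\infty}$. By openness, $x(t_n)\in\mathcal S^-_{d(t_n)}$ for large $n$, which contradicts the definition of $d(t_n)$. The motion is therefore a left spin. ∎

**Remark 1.** Claim 2 covers all measurable steering signals within the limits. It therefore applies to every controller, whatever its sensors or memory, and it rules out global stabilization under the hypotheses of the theorem. If the steering acts after a known delay, recovery is possible exactly when the state at the end of that delay lies in $\mathcal R$.

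### 3.3 State-feedback controller design

The maneuver used in the preceding proof serves only to establish existence. When the handling curve has positive slope everywhere, every $d$ is regular, and the manifolds $\mathcal W_d$ provide a static feedback. Let $\operatorname{sat}$ denote projection onto $[-\bar\delta,\bar\delta]$.

**Theorem 3.2 (Feedback with the largest region of attraction).** *Consider (1)–(2) on $\mathcal X_0$, with constant friction coefficients, under Assumptions 2.1–2.3. Suppose that $\mathcal H'>0$ on $\mathbb R$, and let $\bar\delta>0$ be arbitrary.*

1. *For every $x\in\mathcal X_0$ there is exactly one number $\Delta(x)$ such that the motion from $x$ under $U_{\Delta(x)}$ does not spin. The function $\Delta$ is continuous, and Lipschitz on bounded sets. Moreover, $\mathcal R=\{|\Delta|<\bar\delta\}$.*
2. *For every $|d^\star|<\bar\delta$ and every gain $k>1$, the feedback*

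$$
U(t)=U_{d(t)},\qquad d(t)=\operatorname{sat}\bigl(d^\star+k(\Delta(x(t))-d^\star)\bigr) \tag{25}
$$

*is admissible and gives unique global solutions. It makes $x_{d^\star}$ locally exponentially stable in the norm of $\mathcal X$, with region of attraction exactly $\mathcal R$.*

*Proof. Claim 1.* For fixed $x$, the values of $d$ that give left and right spins form disjoint nonempty open sets. Some value therefore gives no spin. By (23), it is unique, and

$$
x\in\mathcal S_d^\pm\iff\pm(d-\Delta(x))>0 .
$$

This gives the formula for $\mathcal R$ and, by Lemma 3.1, the continuity of $\Delta$.

Suppose that $d=\Delta(x)<\tilde d=\Delta(\tilde x)$. Under $U_{\tilde d}$, the motion from $\tilde x$ stays in $\mathcal W_{\tilde d}\subset\mathcal S_d^-$. Proposition 3.2 and (22) give

$$
c(\tilde d-d)\le-B_d(\tilde x)\le\tfrac75\|\tilde x-x\| .
$$

By Lemma 3.1, $\Delta$ is bounded on bounded sets, so $c$ is uniform on them.

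*Well-posedness.* By Lemma 2.1, two inputs $d(\cdot)$ and $\tilde d(\cdot)$ produce states that differ by at most $CT\sup|d-\tilde d|$ on a short interval $[0,T]$. Thus (25) is a contraction on continuous inputs over short intervals. Solutions are global because the input is bounded.

*A compactness property.* Consider motions $x_n$ that remain in $\mathcal R$, with bounded initial states and inputs $U_{d_n(t)}$. If $t_n\to\infty$, then

$$
d_n(t_n+\cdot)\to d\ \text{ locally uniformly}\quad\Longrightarrow\quad x_n(t_n)\to x_d. \tag{26}
$$

Indeed, the functions $V_n(t_n+\cdot)$ are uniformly bounded by Lemma 3.1, and equicontinuous by (4a). By Lemma 2.1, each limit is a slow solution bounded on $\mathbb R$, and the tire states converge as well. Lemma 3.3 identifies the limit as $x_d$.

*Attraction and stability.* Whenever $d^\star<\Delta(x(t))<\bar\delta$, the feedback gives $d(t)>\Delta(x(t))$. By continuity and Proposition 3.2, $\Delta(x(t))$ is strictly decreasing in this range. Similarly, it is strictly increasing in $(-\bar\delta,d^\star)$.

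So $\mathcal R$ is invariant, $|\Delta-d^\star|$ is nonincreasing, and $\Delta(x(t))$ has a limit $\Delta_\infty\in(-\bar\delta,\bar\delta)$. The input then has a limit $d_\infty$. By (26), $x(t)\to x_{d_\infty}$, and hence $\Delta_\infty=d_\infty$. Since $k>1$, (25) forces $d_\infty=d^\star$. No state outside $\mathcal R$ is attracted, by Theorem 3.1.

If $x_n(0)\to x_{d^\star}$, the closed-loop inputs converge to $d^\star$ uniformly in time. Continuous dependence on bounded intervals and (26) then show that $x_n(t)\to x_{d^\star}$ uniformly in $t$. This is Lyapunov stability. The same argument applies to the motions under the constant inputs $U_{\Delta(x_n(0))}$.

*Exponential rate.* Consider the linearization (19) at $x_{d^\star}$. Its spectral subspace for $\operatorname{Re}\lambda\ge0$ consists of slow solutions. Since $J$ is a saddle, this subspace is one-dimensional, with eigenvalue $\lambda>0$.

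Write $x_\delta=x-x_{d^\star}$ and $d_\delta=d-d^\star$, and let $\Pi x_\delta$ be the corresponding spectral coordinate. For some constant $b_{\rm u}$, the nonlinear system satisfies

$$
\frac{\mathrm d}{\mathrm dt}\Pi x_\delta=\lambda\Pi x_\delta+b_{\rm u}d_\delta+o\bigl(\|x_\delta\|_{\mathcal X}+|d_\delta|\bigr).
$$

For $x$ near $x_{d^\star}$, the motion under $d=\Delta(x)$ stays near $x_{d^\star}$. Integrate its unstable coordinate backward from infinity and its stable part forward from zero. This bounds the whole deviation by $C(\|x_\delta\|_{\mathcal X}+|d_\delta|)$ and gives

$$
\lambda\Pi x_\delta+b_{\rm u}(\Delta(x)-d^\star)=o\bigl(\|x_\delta\|_{\mathcal X}+|\Delta(x)-d^\star|\bigr).
$$

If $b_{\rm u}=0$, the Lipschitz continuity of $\Delta$ would force $\Pi$ to vanish on rigid-body displacements. Then $\Pi$ would be an unstable left eigenvector of the stable tire blocks, which is impossible. Hence

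$$
\Delta(x)-d^\star=-\frac{\lambda}{b_{\rm u}}\Pi x_\delta+o(\|x_\delta\|_{\mathcal X}).
$$

The closed-loop linearization is therefore triangular. It replaces $\lambda$ by $(1-k)\lambda<0$ and leaves the stable block unchanged. Local exponential stability follows by variation of constants. ∎

**Remark 2.** The function $\Delta$ depends on the steering limits only through the ratio $\bar\delta_2/\bar\delta_1$. For a fixed ratio, $|\Delta(x)|$ is the smallest total lock with which a spin can be avoided from $x$. No closed formula for $\Delta$ is claimed. It can be approximated by bisection, using constant-steering simulations from the full state.

## 4 Numerical example

The hypotheses are now evaluated for Table 1 of Romano et al. (2026a), in still air. No simulation is involved. The vehicle has $m=1300$ kg, $I_z=2000$ kg m², $\theta=\mu_i=1$, $\psi_i=0.08$, and $p_i$ proportional to $\mathrm e^{-0.1\xi}$. The axle data are as follows.

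| Axle | $l_i$ (m) | $F_{zi}$ (N) | $L_i$ (m) | $\sigma_i$ (m⁻¹) |
|---|---|---|---|---|
| Front | 1.4 | 2660 | 0.11 | 240 |
| Rear | 1.0 | 3720 | 0.09 | 269 |

Assumption 2.1 holds. Assumption 2.2 holds narrowly, since $l_1F_1^{\max}=7448$ N m and $l_2F_2^{\max}=7440$ N m. It fails with the tabulated wind moment of 150 N m, unless the rear friction is reduced, for instance to $\mu_2=0.98$.

Furthermore, $\Omega\approx0.0458$, $\chi\approx0.0545$, and $\kappa\approx28.52/v_x^2$, with $v_x$ in m s⁻¹. Thus Assumption 2.3 holds with $\gamma=1/3$ for all $v_x\ge47.4$ m s⁻¹.

Both axles share the same function $\varphi$, whose derivative is even and decreasing on $[0,\infty)$. Let $C_i\triangleq F_i^{\max}S_i\varphi'(0)$ be the cornering stiffnesses, so that $l_1C_1>l_2C_2$. The moment balance gives $|S_1\alpha_1|\le|S_2\alpha_2|$. Differentiating (7) then yields

$$
\mathcal H'(\alpha_2)\ge\Bigl(1-\frac{l_2C_2}{l_1C_1}\Bigr)\Bigl(1-\frac{v_{\rm cr}^2}{v_x^2}\,\frac{\varphi'(S_2\alpha_2)}{\varphi'(0)}\Bigr),\qquad
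v_{\rm cr}^2\triangleq\frac{(l_1+l_2)^2C_1C_2}{m(l_1C_1-l_2C_2)} .
$$

Here $v_{\rm cr}\approx57.8$ m s⁻¹ is the classical critical speed. At every higher speed, Theorems 3.1 and 3.2 apply for every positive lock.

At the tabulated speed of 50 m s⁻¹, one has $\varphi'(1/2)/\varphi'(0)<0.74<v_x^2/v_{\rm cr}^2$. So $\mathcal H'\le0$ requires $|\alpha_2|<1/(2S_2)<0.0207$. In that range, $\alpha_2-\alpha_1$ and the last term of (7) have opposite signs, and their moduli are below $0.0207$ and $0.0095$. Therefore $\delta_0<1.2^\circ$, and Theorem 3.1 applies for every total lock of at least $1.2^\circ$.

At this speed, the bound (16) corresponds to less than $0.065$ m s⁻¹ in the lateral velocities of the axles. The initial bristle deflections can affect recoverability only within this distance of the two planar curves $\Gamma$ for $d=\pm\bar\delta$.

## 5 Conclusions

Under Assumptions 2.1–2.3, with constant friction coefficients and a lock exceeding $\delta_0$, the recoverable set of the semilinear single-track model is exactly the region between the stable manifolds of the two full-lock equilibria. Time-varying steering cannot enlarge it, despite the memory of the tires. When the handling curve has positive slope everywhere, a saturated static state feedback attains the whole set, with or without rear steering.

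These statements concern the constant-speed, small-angle model (1), in which an unbounded yaw rate represents the loss of control. Velocity-dependent friction, steering-rate limits, low speeds, and the case of equality in Assumption 2.2 are not covered.

## References

Angeli, D. and E. D. Sontag (2003). Monotone control systems. *IEEE Transactions on Automatic Control* 48(10).

Chicone, C. (2003). Inertial and slow manifolds for delay equations with small delays. *Journal of Differential Equations* 190(2).

Coron, J.-M. and E. Trélat (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM Journal on Control and Optimization* 43(2).

Della Rossa, F., G. Mastinu, and C. Piccardi (2012). Bifurcation analysis of an automobile model negotiating a curve. *Vehicle System Dynamics* 50(10), 1539–1562.

Driver, R. D. (1968). On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. *SIAM Review* 10(3).

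Engel, K.-J. and R. Nagel (2000). *One-Parameter Semigroups for Linear Evolution Equations*. Springer.

Gan, Y. et al. (2026). Dual-envelope constrained nonlinear MPC for distributed drive electric vehicles drifting under bounded steering and direct yaw-moment control. arXiv:2604.07342.

Horiuchi, S. (2012). Evaluation of chassis control method through optimisation-based controllability region computation. *Vehicle System Dynamics* 50(sup1), 19–31.

Hu, T., Z. Lin, and L. Qiu (2002). An explicit description of null controllable regions of linear systems with saturating actuators. *Systems & Control Letters* 47(1).

Krstić, M. (2026). Donut-drift stabilization: A benchmark in nonlinear control of high-sideslip driving. arXiv:2612.02389.

Mahmood, M. and P. Mhaskar (2014). Constrained control Lyapunov function based model predictive control design. *International Journal of Robust and Nonlinear Control* 24(2).

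Ono, E., S. Hosoe, H. D. Tuan, and S. Doi (1998). Bifurcation in vehicle dynamics and robust front wheel steering control. *IEEE Transactions on Control Systems Technology* 6(3).

Pratt, J., J. Carff, S. Drakunov, and A. Goswami (2006). Capture point: A step toward humanoid push recovery. *IEEE-RAS International Conference on Humanoid Robots*.

Romano, L., O. M. Aamo, J. Åslund, and E. Frisk (2026). Semilinear single-track vehicle models with distributed tyre friction dynamics. arXiv:2601.06854.

Romano, L., O. M. Aamo, M. Krstić, J. Åslund, and E. Frisk (2026a). Passivity-exploiting stabilization of semilinear single-track vehicle models with distributed tire friction dynamics. arXiv:2602.08767.

Romano, L., O. M. Aamo, M. Krstić, J. Åslund, and E. Frisk (2026b). Stability and stabilization of semilinear single-track vehicle models with distributed tire friction dynamics via singular perturbation analysis. arXiv:2602.08757.

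Toyota Research Institute (2024). Safe stability envelopes and shared control for active vehicle safety. tri.global/research/safe-stability-envelopes-and-shared-control-active-vehicle-safety.
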